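\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\ngl}{\mathrm{ngl}}
\newcommand{\Beta}{\operatorname{Beta}}

\title{Sharp exponents for the minimax value of outcome feedback without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sampling design can react to whether its contacts succeed, and it can also react to the outcomes they reveal. For estimating a common Bernoulli mean under a hard budget, Tao (2026) proved that the second kind of feedback has no minimax value when the possible response vectors form one orbit of a cost-preserving permutation group. The general case was left open. We remove the symmetry assumption and determine what takes the place of exact equality. For arbitrary costs and an arbitrary set of response vectors, the response-adaptive and fully adaptive minimax risks at budget $B$ are both given by the Hodges--Lehmann formula at one effective sample size, with error $O(B^{-3}\log^8B)$. For a finite set the error is $O(B^{-7/2}\log^9B)$. Both exponents are optimal: we construct experiments in which outcome feedback lowers the minimax risk by at least $cB^{-3}/\log^2B$ and $cB^{-7/2}$. Exact equality therefore fails already with two channels of equal cost and two response vectors. Nevertheless, at all large budgets, the price of one more contact buys more than outcome feedback does.
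\end{abstract}

\section{Introduction}
Should a design look at the data it is collecting? When observations arrive through channels that may fail to respond, a design has good reason to follow its response history, because that history shows which channel is productive. The case for following the outcomes is less clear. If every channel measures the same quantity, outcomes carry no direct information about where the next contact should go.

\citet{tao2026} posed this question exactly, for squared-error estimation of a Bernoulli mean with known contact costs, unknown response probabilities and a pathwise budget $B$. Let $V_R$ be the minimax risk when allocation may use only the response history, and $V_F$ the minimax risk when it may use outcomes too. The main theorem of that paper gives $V_F=V_R$, with a formula for the common value, if the set $\Gamma$ of possible response vectors is a single orbit of a group of cost-preserving channel permutations. This hypothesis says that the response probabilities are known up to relabeling. The paper also verifies equality in one asymmetric instance. It leaves open whether equality can ever fail, and lists several orbits and large budgets as open directions.

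We treat arbitrary costs and arbitrary $\Gamma$. Unless the zero vector lies in the closure of $\Gamma$, in which case both risks are $1/4$, the risks are of order $B^{-1}$. We prove the following.
\begin{enumerate}
\item \emph{The minimax value without symmetry} (Theorem~\ref{thm:main}). A game involving only the number of responses defines an effective sample size $a^2$. Both $V_F$ and $V_R$ equal $1/\{4(1+a)^2\}$ up to $O(B^{-3}\log^8B)$, and up to $O(B^{-7/2}\log^9B)$ if $\Gamma$ is finite.
\item \emph{Less than one contact} (Corollary~\ref{cor:one}). For all large $B$ we have $V_R(B+c_+)<V_F(B)$, where $c_+$ is the largest cost.
\item \emph{Strict gaps and optimal exponents} (Theorem~\ref{thm:sharp}). Outcome feedback can have positive minimax value, and neither $3$ nor $7/2$ can be replaced by a larger exponent.
\end{enumerate}
The upper bound combines an estimator whose risk is almost affine in a single function of the sample size with a concentration inequality for saddle points of the counting game. The examples use a channel that is worth trying only with small probability. That probability ought to depend on the mean, and only outcome feedback allows it to.

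Section~\ref{sec:model} describes the experiment, and Section~\ref{sec:game} relates estimation to the counting game. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:sharp} constructs the examples, and Section~\ref{sec:discussion} records what remains open.

\subsection{Relation to existing work}
The closest work is \citet{tao2026}. We take from it the model and the reduction for product priors that gives our lower bound on $V_F$. Its upper bound uses group averaging to make the law of the sample size the same in every nuisance state. That step has no analogue here. Its example of useful outcome feedback concerns Bayes risk for one prior, in an experiment where $V_F=V_R$. We know of no earlier example with $V_F<V_R$ and no earlier rate for the gap. \citet{neufeld2014} and \citet{lin2026} study adaptive allocation for estimating means, but measure it against an oracle or a uniform design.

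With a fixed sample size $k$, the minimax risk $1/\{4(1+\sqrt k)^2\}$ is due to \citet{hodges1950}. Random sample sizes are studied by \citet{he1990} and \citet{amrhein1995}. Perturbing an estimator by a small nonlinear term is standard in second-order minimax theory; see \citet{bickel1981} and, for joint choice of design and estimator, \citet{sudijono2026}. Our estimator withdraws its shrinkage far from the center, an idea related to the limited translation rules of \citet{efron1971}.

The counting game is a bandit problem. Optimized bandit policies can have heavy regret tails \citep{fan2021}, whereas knowledge of the best mean permits smaller regret and better concentration \citep{salomon2011,bubeck2013}. We need concentration for an exactly optimal policy, which is not explicit. We obtain it by comparison with an index policy of the type in \citet{auer2002}, together with the classical argument that an increasing process with bounded potential has exponential tails \citep{garsia1973}. We also use an envelope argument for saddle points, as in \citet{milgrom2002}. These steps are proved below.

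\section{Model and information classes}\label{sec:model}
There are $H$ channels with known costs $c_h>0$, the smallest being $c_-$ and the largest $c_+$. The parameter is $(p,\rho)\in[0,1]\times\Gamma$, where $\Gamma\subseteq[0,1]^H$ is known and nonempty. A contact to channel $h$ is charged $c_h$ and responds with probability $\rho_h$, independently of the past. A response reveals a fresh Bernoulli$(p)$ outcome. The total charge may never exceed $B$, so there are at most $T=\lfloor B/c_-\rfloor$ contacts.

A \emph{response policy} chooses channels and stops using its response history and an independent seed. A \emph{full policy} may use the outcomes as well. A \emph{rule} is a policy together with an estimator $\hat p$ based on everything observed. The values $V_R\ge V_F$ are the infima of $\sup_{p,\rho}\E(\hat p-p)^2$ over the two classes of rules. Every risk is a polynomial in $\rho$, so we may replace $\Gamma$ by its closure. Every response policy is a mixture of finitely many deterministic trees. Under such a policy the number $N$ of responses is independent of the outcome sequence $Y_1,Y_2,\ldots$.

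Define the best yield in a state and the guaranteed yield by
\[
 \mu(\rho)=\max_h\rho_h/c_h,\qquad \mu=\min_{\rho\in\Gamma}\mu(\rho).
\]
If $\mu=0$, then $0\in\Gamma$ and $V_F=V_R=1/4$. We assume $\mu\ge\mu_0>0$, take $B$ sufficiently large, and put
\[
 n=\mu B,\qquad \ell=\log B,\qquad
 \sigma=\begin{cases}\ell\sqrt B&\text{in the general case},\\
 \ell^2&\text{in the case of a fixed finite }\Gamma.\end{cases}
\]
Until Section~\ref{sec:sharp}, the positive constants $c,C$ and the threshold for $B$ depend only on the costs and $\mu_0$. In the finite case they may depend on $\Gamma$ too.

A quantity is \emph{negligible}, written $\ngl$, if it is $O(B^{-j})$ for every $j$, uniformly over parameters and policies. An event holds \emph{with high probability} (w.h.p.) if its complement has negligible probability. All our losses are bounded by powers of $B$, so such complements contribute negligibly to expectations. By the Azuma--Hoeffding inequality and a union bound, w.h.p.\ the sum of the first $j$ terms of a bounded martingale difference sequence is at most $\ell\sqrt j$ in absolute value, for all $j\le T$. We use this without further comment.

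Suppose a response policy starts with budget $B'\le B$ and makes $T_h$ contacts to channel $h$. Its number of responses is
\begin{equation}\label{eq:decomp}
 \mu(\rho)B'-G+M,\qquad G=\mu(\rho)B'-\sum_h\rho_hT_h\ge0.
\end{equation}
Here $G$ is the regret and $M$ is a martingale sum, with $\E_\rho M=0$, $\E_\rho M^2\le T$ and $|M|\le T$.

\begin{lemma}[Index policy]\label{lem:index}
For every $B'\le B$ there is a response policy with $G\le C\sigma$ w.h.p.\ in every state.
\end{lemma}
\begin{proof}
While at least $c_+$ remains, choose $h$ to maximize $(\hat\rho_h+\ell/\sqrt{t_h})/c_h$. Here $\hat\rho_h$ is the response frequency in the $t_h$ earlier contacts to $h$, and an untried channel has infinite index. W.h.p.\ $|\hat\rho_h-\rho_h|\le\ell/\sqrt{t_h}$ throughout, so each selected channel satisfies $\mu(\rho)c_h-\rho_h\le2\ell/\sqrt{t_h}$. Summing gives $G\le C\ell\sqrt B$. If $\Gamma$ is finite, the positive values of $\mu(\rho)c_h-\rho_h$ are bounded away from zero, so each suboptimal channel is selected at most $C\ell^2$ times.
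\end{proof}

\section{Reduction to a counting game}\label{sec:game}
For $a>0$ and real $k\ge0$ let
\[
 Z_a(k)=\frac{a(a+1)}{k+a}.
\]
In the \emph{counting game} the statistician chooses a response policy $\pi$, nature chooses $\rho$, and the loss is $Z_a(N)$. There are finitely many trees, $\Gamma$ is compact and expected losses are continuous in $\rho$. Hence there is a saddle point $(\pi,\nu)$, with $\nu$ a prior on $\Gamma$. The same is true for any other loss depending on $N$.

\begin{proposition}[Effective sample size]\label{prop:lower}
There is a unique $a>0$ such that
\begin{equation}\label{eq:a}
 \min_\pi\max_{\rho\in\Gamma}\E^\pi_\rho Z_a(N)=1.
\end{equation}
It satisfies $n-C\ell\sqrt B\le a^2\le n$, and $V_F\ge L:=1/\{4(1+a)^2\}$.
\end{proposition}
\begin{proof}
The left side of \eqref{eq:a} is continuous, strictly increasing and unbounded in $a$. Its limit at zero is $\min_\pi\max_\rho\Pp(N=0)<1$. This gives the root. In a state with $\mu(\rho)=\mu$ we have $\E N\le n$, so Jensen's inequality gives $Z_a(n)\le1$, that is, $a^2\le n$. The index policy gives $1\le Z_a(n-C\ell\sqrt B)+\ngl$, which yields the other bound on $a^2$.

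Let $p\sim\Beta(a/2,a/2)$ be independent of $\rho\sim\nu$. Proposition~3.1 of \citet{tao2026} states that, for any costs and any $\nu$, full rules and response rules then have the same minimal Bayes risk. The Bayes risk from $k$ outcomes is $a/\{4(a+1)(k+a)\}=LZ_a(k)$. Thus $V_F\ge L\min_\pi\E_\nu^\pi Z_a(N)$, and a saddle prior for \eqref{eq:a} gives $V_F\ge L$.
\end{proof}

From now on $a$ is this root. We write $Z(k)=Z_a(k)$, and simply $Z$ when the count is understood. Put $\theta=2p-1$ and $X_i=2Y_i-1$, and let $\bar X_k$ be the mean of $X_1,\ldots,X_k$. The \emph{scaled risk} of $\hat\theta=2\hat p-1$ is
\[
 \cR=(a+1)^2\E(\hat\theta-\theta)^2=\E(\hat p-p)^2/L.
\]
The counting game controls only $\E Z$. We therefore seek estimators whose scaled risk, given the count, is nearly affine in $Z$. Define
\[
 u=u(k)=\sqrt{(2Z(k)-1)_+},\qquad
 \tilde\theta_k=\Bigl(1-\frac{u}{a+1}\Bigr)\bar X_k\quad(k\ge a),\qquad
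 \tilde\theta_k=0\quad(k<a).
\]

\begin{lemma}[Linear estimator]\label{lem:linear}
Let $\alpha_0(\theta)=(1-\theta^2)(1-1/a)+2\theta^2\in[1/2,2]$. For every count $k$,
\[
 \cR(\tilde\theta_k)\le1+\alpha_0(\theta)(Z-1)+\frac8a(Z-1)^4+\theta^2(1-2Z)_+.
\]
\end{lemma}
\begin{proof}
If $k<a$, then $Z>(a+1)/2$ and $\cR\le(a+1)^2\le8(Z-1)^4/a$. If $k\ge a$, then $\cR=(1-\theta^2)(a+1-u)^2/k+\theta^2u^2$. Completing the square gives, for every real $u$,
\begin{equation}\label{eq:square}
 \frac{(a+1-u)^2}{k}=\frac{(a+1)Z-u^2}{a}+\frac{k+a}{ak}(Z-u)^2.
\end{equation}
Our choice has $u^2=2Z-1+(1-2Z)_+$, so the first term on the right is at most $1+(1-1/a)(Z-1)$. Also $|Z-u|\le2(Z-1)^2$. Indeed, $Z-u=(Z-1)^2/(Z+u)$ if $Z\ge1/2$, and $Z-u=Z<2(Z-1)^2$ otherwise. Finally $(k+a)/(ak)\le2/a$.
\end{proof}

The last term of the lemma is too large when $|\theta|$ is of order one. A nonlinear modification reduces it by a factor of order $\ell^2/a$.

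\begin{lemma}[Nonlinear estimator]\label{lem:nonlinear}
There are estimators $\hat\theta_k$, numbers $\alpha(\theta)\in[1/2,2]$ and $\eta=C\ell^2/a$ such that, for all $k$ and $\theta$,
\[
 \cR(\hat\theta_k)\le1+\alpha(\theta)\{Z-1+\eta(Z-1)^4\}+CB^{-4}.
\]
\end{lemma}
\begin{proof}
Set $\alpha(\theta)=\alpha_0(\theta)$ if $\sqrt a|\theta|\le7\ell$, and $\alpha(\theta)=1$ otherwise. Then $|\alpha(\theta)-1|\le C\ell^2/a$. Taking $u=0$ in \eqref{eq:square} gives
\begin{equation}\label{eq:mean}
 \cR(\bar X_k)\le(1-\theta^2)\{Z+(Z+2Z^2)/a\},\qquad k\ge a.
\end{equation}
If $|Z-1|>1/4$, use $\bar X_k$ for $k\ge a$ and $0$ for $k<a$. In both cases $\cR\le Z+C(Z-1)^4/a$. Since $|Z-1|\le64(Z-1)^4$, the assertion follows for these counts.

Now let $|Z-1|\le1/4$, so that $k\asymp a^2$ and $b:=u/(a+1)\asymp1/a$. Use
\[
 \hat\theta_k=\tilde\theta_k+g(\bar X_k),\qquad
 g(y)=by\chi(y),\qquad \chi(y)=\min\{1,B^{-6}e^{\sqrt a|y|}\}.
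\]
Write $\xi=\bar X_k-\theta$. W.h.p.\ $|\xi|\le\ell/\sqrt k$, and then $\sqrt a|\xi|=o(1)$.

If $\sqrt a|\theta|>7\ell$, then $\hat\theta_k=\bar X_k$ w.h.p. Since $\theta^2>49\ell^2/a$, \eqref{eq:mean} gives $\cR\le Z+\ngl$, as required.

For the remaining $\theta$, Lemma~\ref{lem:linear} applies with $(1-2Z)_+=0$. It suffices to show that adding $g$ raises the mean squared error by at most $CB^{-5}$. The change is
\begin{equation}\label{eq:change}
 2(1-b)\E[\xi g(\bar X_k)]-2b\theta\,\E g(\bar X_k)+\E g(\bar X_k)^2.
\end{equation}
If $\sqrt a|\theta|\le\ell$, then $\chi(\bar X_k)\le2B^{-5}$ w.h.p., which is enough. If $\sqrt a|\theta|>\ell$, then w.h.p.\ $\xi=o(|\theta|)$ and
\[
 g(\bar X_k)=(1+o(1))b\theta\chi(\theta),\qquad
 |g(\bar X_k)-g(\theta)|\le Cb\chi(\theta)\sqrt a|\theta||\xi|.
\]
As $\E\xi=0$ and $\E\xi^2\le1/k$, the first term of \eqref{eq:change} is at most $Cb^2\theta^2\chi(\theta)/\ell+\ngl$. The other two sum to $-b^2\theta^2\chi(\theta)\{2-\chi(\theta)+o(1)\}+\ngl$. The total is at most negligible.
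\end{proof}

\section{The minimax value without symmetry}\label{sec:main}
\begin{theorem}[Arbitrary costs and nuisance sets]\label{thm:main}
Fix the costs and $\mu_0>0$. There are $C$ and $B_0$ such that, for every $\Gamma$ with $\mu\ge\mu_0$ and every $B\ge B_0$, the root $a$ of \eqref{eq:a} satisfies
\[
 \frac1{4(1+a)^2}\le V_F\le V_R\le\frac1{4(1+a)^2}+C\,\frac{\log^8B}{B^3}.
\]
If $\Gamma$ is finite, the last term can be replaced by $CB^{-7/2}\log^9B$, with $C$ and $B_0$ depending on $\Gamma$.
\end{theorem}

\paragraph{Idea of the proof}
Lemma~\ref{lem:nonlinear} bounds $V_R$ by the value of the counting game with a quartic penalty. The effect of the penalty is governed by $\E(Z-1)^4$ at saddle points. An optimal policy rarely falls far below $n$ responses, because it can always switch to the index policy. Large counts are limited for two reasons. In a state charged by the least-favourable prior, the expected surplus of responses can do no more than offset a shortfall, which is of order $\sigma$ up to logarithms. Moreover, states that offer a large surplus have small prior mass, since otherwise it would pay to search for them.

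\medskip
For $0\le s\le\eta$ let
\[
 \phi_s(k)=Z(k)-1+s(Z(k)-1)^4,\qquad
 v(s)=\min_\pi\max_\rho\E^\pi_\rho\phi_s(N).
\]
Then $v(s)\ge v(0)=0$.

\begin{proposition}[Concentration at a saddle point]\label{prop:conc}
For every $s\in[0,\eta]$, every saddle point $(\pi,\nu)$ of the game with loss $\phi_s$ satisfies
\[
 \E^\pi_\nu(Z-1)^4\le C\sigma\ell^5B^{-2}.
\]
\end{proposition}
\begin{proof}
Write $\phi=\phi_s$ and $v=v(s)$, and put $\phi(k)=\phi(0)$ for $k<0$. We have $a^2\asymp B$, $a^2\le n$ and $1+4s(Z-1)^3\ge1/2$. Hence $\phi$ is decreasing, $\phi(n)\le0$, and
\begin{equation}\label{eq:phi}
 -\phi'\ge\frac cB\ \text{ on }[0,3B/c_-],\qquad
 |\phi'|\le\frac CB,\quad|\phi''|\le\frac C{B^2}\ \text{ on }[n/2,\infty).
\end{equation}
For $M$ as in \eqref{eq:decomp}, which is at most $\ell\sqrt T$ in absolute value w.h.p., Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \E_\rho\phi(y+M)=\phi(y)+O(1/B),\qquad y\ge2n/3.
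\end{equation}
Probabilities and expectations without a subscript refer to the joint law under $\pi$ and $\nu$.

\emph{Step 1: posterior regret.}
Let $\cF_t$ be generated by the chosen tree and the first $t$ response indicators. Let $h_t$ be the $t$th channel, $N_t$ the count after $t$ contacts and $B_t$ the remaining budget. Each tree used by $\pi$ is optimal against $\nu$. It therefore minimizes the posterior expectation of $\phi(N)$ from every history of positive probability. In particular it stops only when $B_t<c_+$, since otherwise one more contact would strictly help.

Consider such a history with $N_t+\mu B_t\ge3n/4$, and put $y=N_t+\mu(\rho)B_t\ge 3n/4$. Any continuation has $N=y-G+M$. By \eqref{eq:phi} and \eqref{eq:taylor}, its expected loss in state $\rho$ is at least $\phi(y)+(c\,\E_\rho G-C)/B$. Continuing with the index policy gives at most $\phi(y)+C\sigma/B$. Averaging over the posterior shows that the continuation used by $\pi$ has
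\begin{equation}\label{eq:potential}
 \E[G\mid\cF_t]\le C_1\sigma.
\end{equation}

Let $\tau$ be the first time at which the policy stops or $N_t+\mu B_t<3n/4$, and define
\[
 A_t=\sum_{j\le t}\E[\mu(\rho)c_{h_j}-\rho_{h_j}\mid\cF_{j-1}].
\]
This process is adapted and nondecreasing, with increments at most $c_+/c_-$. By \eqref{eq:potential}, $\E[A_\tau-A_t\mid\cF_t]\le C_1\sigma$ on $\{t\le\tau\}$. From any stopping time, a further increase by $2C_1\sigma$ up to time $\tau$ thus has conditional probability at most $1/2$. Iterating $\lceil\ell^2\rceil$ times gives $A_\tau\le C\sigma\ell^2$ w.h.p.

Since $\mu(\rho)\ge\mu$, the process $N_t+\mu B_t+A_t$ is a submartingale started at $n$. Consequently, w.h.p.,
\[
 N_\tau+\mu B_\tau\ge n-A_\tau-\ell\sqrt T\ge4n/5.
\]
So w.h.p.\ $\tau$ is the terminal time and $N\ge3n/4$.

\emph{Step 2: shortfall and surplus.}
Write $N=n-D+W+M$, where
\[
 D=\mu B_{\rm end}+\sum_hT_h(\mu c_h-\rho_h)_+,\qquad
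 W=\sum_hT_h(\rho_h-\mu c_h)_+,
\]
and $B_{\rm end}<c_+$ is the unspent budget. Let $S_h$ count the responses from channel $h$. Center its indicators first at their posterior means and then at $\rho_h$. This gives, w.h.p.,
\[
 \mu c_hT_h-A_\tau-\ell\sqrt{T_h}\le S_h\le\rho_hT_h+\ell\sqrt{T_h}.
\]
Hence $T_h(\mu c_h-\rho_h)\le C\sigma\ell^2+2\ell\sqrt{T_h}$. In the general case the right side is at most $C\sigma\ell^2$. In the finite case the positive values of $\mu c_h-\rho_h$ are bounded away from zero, which forces $T_h\le C\sigma\ell^2$ for the corresponding channels. In both cases
\begin{equation}\label{eq:short}
 D\le\bar\sigma:=C\sigma\ell^2\quad\text{w.h.p.}
\end{equation}

When $D\le\bar\sigma$ and $|M|\le\ell\sqrt T$, we have $\phi(N)\le\phi(n-\bar\sigma+M)-cW/B$. At a saddle point, $\E_\rho\phi(N)=v\ge0$ for $\nu$-almost every $\rho$. For these states, \eqref{eq:phi}, \eqref{eq:taylor} and $\phi(n)\le0$ give
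\begin{equation}\label{eq:surplus}
 \E_\rho W\le C\bar\sigma+\varepsilon(\rho),\qquad
 \varepsilon\ge0,\quad\int\varepsilon\,d\nu=\ngl.
\end{equation}

\emph{Step 3: the mass of favourable states.}
Put $\Delta(\rho)=\mu(\rho)-\mu\le1/c_-$. We claim that
\begin{equation}\label{eq:mass}
 \nu(\Delta\ge x)\le\frac{C\ell^2}{Bx^3},\qquad \ell B^{-1/3}\le x\le1/c_-.
\end{equation}
Let $j=\lceil(4\ell/(c_-x))^2\rceil=O(B^{2/3})$ and consider the following competitor. It contacts each channel $j$ times. If the largest empirical yield $\hat\rho_h/c_h$ is at least $\mu+3x/4$, it commits the remaining budget to that channel. Otherwise it runs a fresh copy of $\pi$ until the copy stops or requests an unaffordable contact. Let $q$ be the probability of commitment under $\nu$.

W.h.p.\ all empirical yields are accurate to $x/4$. Hence $q\ge\nu(\Delta\ge x)-\ngl$. On commitment the selected channel has yield at least $\mu+x/2$ w.h.p., so the count is at least
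\[
 (\mu+x/2)(B-Cj)-\ell\sqrt T\ge n+xB/4,
\]
and the loss is at most $-cx$.

Without commitment, at most $Cj$ contacts of the copy are cut off. The uncut copy has at least $3n/4$ responses w.h.p., so cutting adds at most $Cj/B$ to its loss. Given $\rho$, the uncut copy is independent of the commitment decision and has expected loss at most $v$. No policy has expected loss below $v$ against $\nu$, so
\[
 v\le(1-q)v+Cj/B-cxq+\ngl.
\]
Since $v\ge0$, we get $q\le Cj/(Bx)$, which proves \eqref{eq:mass}. Integrating the tail gives $\int\Delta^3d\nu\le C\ell^3/B$.

\emph{Step 4: the fourth moment.}
We have $W\le B\Delta(\rho)$ on every path. By \eqref{eq:surplus},
\[
 \E W^4\le B^3\int\Delta^3\,\E_\rho W\,d\nu\le CB^2\ell^3\bar\sigma.
\]
By Proposition~\ref{prop:lower} and \eqref{eq:short}, w.h.p.
\[
 |Z-1|=\frac{|a^2-N|}{N+a}\le\frac CB\bigl(\ell\sqrt B+\bar\sigma+W\bigr).
\]
Taking fourth powers and expectations proves the proposition.
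\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. Choose a saddle point $(\pi_s,\nu_s)$ for each $s$. For $s'>s$,
\[
 v(s')-v(s)\le\E^{\pi_s}_{\nu_{s'}}[\phi_{s'}(N)-\phi_s(N)]
 =(s'-s)\,\E^{\pi_s}_{\nu_{s'}}(Z-1)^4.
\]
For fixed $B$ the function $v$ is Lipschitz. As $s'\downarrow s$, every weak limit point of $\nu_{s'}$ is optimal for nature at $s$, and so forms a saddle point with $\pi_s$. Proposition~\ref{prop:conc} therefore gives $v'(s)\le C\sigma\ell^5B^{-2}$ almost everywhere. Hence $v(\eta)\le C\sigma\ell^7B^{-5/2}$.

Now use the policy $\pi_\eta$ with the estimator $\hat\theta_N$ of Lemma~\ref{lem:nonlinear}. At every $(\theta,\rho)$ its scaled risk is at most $1+2v(\eta)+CB^{-4}$. Multiplying by $L\le C/B$ gives $V_R-L\le C\sigma\ell^7B^{-7/2}$. The two values of $\sigma$ give the two assertions.
\end{proof}

\begin{corollary}\label{cor:one}
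For all sufficiently large $B$ and every $\Gamma$ with $\mu\ge\mu_0$,
\[
 V_R(B+c_+)<V_F(B)\le V_R(B).
\]
\end{corollary}
\begin{proof}
Follow an optimal policy for \eqref{eq:a} by one contact to a uniformly chosen channel. It responds with probability at least $\mu c_-/H$, so $\E_\rho Z_a\le1-c/B$ in every state. Since $Z_{a'}\le(a'/a)^2Z_a$ for $a'\ge a$, the root $a'$ at budget $B+c_+$ satisfies $a'^2\ge a^2(1+c/B)$. Thus $L(B+c_+)\le L(B)-cB^{-2}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} and Corollary~\ref{cor:one} remain true when the common outcome law is an arbitrary unknown distribution on $[0,1]$. The Bernoulli submodel supplies the lower bound. Lemmas~\ref{lem:linear} and~\ref{lem:nonlinear} need only $|X_i|\le1$ and $\operatorname{Var}X_i\le1-\theta^2$.
\end{remark}

\section{Outcome feedback can have positive minimax value}\label{sec:sharp}
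\begin{theorem}[Both exponents are optimal]\label{thm:sharp}
There are $c,\delta>0$ and an integer $Q$ such that the following hold with $r=1/(2Q)$.
\begin{enumerate}
\item[(i)] Take two channels of unit cost and $\Gamma=\{(r,0),(r-B^{-1/2}\log^{-2}B,1)\}$. Then $V_R-V_F\ge cB^{-3}/\log^2B$ for all large integers $B$.
\item[(ii)] Take costs $(Q,1,1)$ and the fixed set $\Gamma=\{(1,r,0),(1,(1-\delta)r,1)\}$. Then $V_R-V_F\ge cB^{-7/2}$ for all large integers $B\equiv-1\pmod Q$.
\item[(iii)] For two channels of unit cost there is a fixed countable $\Gamma$ with $\mu=r$ such that $V_R-V_F\ge cB^{-3}/\log^2B$ for infinitely many integers $B$.
\end{enumerate}
\end{theorem}

We treat (i) and (ii) together. Take costs $(Q,1,1)$, budget $B=mQ+J$ and states
\[
 \rho^0=(1,r,0),\qquad \rho^1=(1,r-\epsilon,1).
\]
In (ii), $J=Q-1$ and $\epsilon=\delta r$. In (i), channel~1 is deleted, $m=0$, $J=B$ and $\epsilon=B^{-1/2}\ell^{-2}$. The subscripts $0,1$ on $\E$ and $\Pp$ denote the state.

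We choose a large number $K$, then a small $\delta<1/100$, then a large $Q\ge2/\delta$, and finally let $B\to\infty$. In particular $\mu\le\delta/2$. In this section $C$ is an absolute constant and $C_K$ depends only on $K$, while $O(\cdot)$ and $o(\cdot)$ may depend on $K,\delta,Q$. Put
\[
 \beta=r/n,\qquad \gamma=J\epsilon/n.
\]
In both experiments
\begin{equation}\label{eq:scales}
 \frac\beta\gamma\le\frac1{\delta(Q-1)},\qquad
 \gamma=o(1/a),\qquad J^2/n^4=o(\beta\gamma).
\end{equation}

\paragraph{Idea of the proof}
Call a contact to channel~3 a \emph{probe}. Without a probe, state~1 is worse than state~0 by the relative amount $\gamma$. A probe costs $\beta$ in state~0 and removes almost all the risk in state~1. The counting game is therefore solved by probing with probability about $\gamma$. For estimation, however, the probability needed is about $\gamma(1+\theta^2)$. A response policy must use one probability for all $\theta$, including $\theta^2\approx K^2/a$, and this costs $\beta\gamma K^2/a$. A full policy can estimate $\theta^2$ before deciding, and pays only $C\beta\gamma/a$.

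\subsection{The counting game in the two experiments}
A probe reveals the state. Call a response policy \emph{regular} if it spends the whole budget, never repeats a failed probe, and uses only channel~3 after a successful one. Any response rule can be simulated by a regular one without lowering the count. Unused budget is spent on channel~2 and ignored, and repeated failures are skipped. After a successful probe, the response indicators are simulated from the known state while channel~3 supplies the outcomes. So we consider only regular response policies. For them, every contact except at most one has yield at least $(1-\delta)\mu/2$. Thus $N\ge0.49n$ and $Z\le3$ w.h.p.

The \emph{baseline} makes $m$ contacts to channel~1 and then $J$ to channel~2. Its count is $N^*=m+S(J)$, where $S(j)$ is the sum of the first $j$ response indicators of channel~2. Put $z_i=\E_iZ(N^*)$. For $k=(1+o(1))n$ we have $Z(k)=1+o(1)$ and $-nZ'(k)=1+o(1)$. A monotone coupling of the two binomial laws gives
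\begin{equation}\label{eq:z}
 z_1-z_0=(1+o(1))\gamma.
\end{equation}
The \emph{immediate probe} starts with a probe, and after a failure runs the baseline without its last contact. It has $\E_0Z=z_0+(1+o(1))\beta$ and $\E_1Z=Z(B)\le\mu+o(1)$.

For a regular policy, let $\cD$ be the event that it probes or makes more than $J$ contacts to channel~2. Off $\cD$ we have $N=N^*$. The event $\cD$ is determined, in the same way in both states, by the seed and the first $J$ indicators of channel~2. The likelihood ratio of state~1 to state~0 for these indicators is at most $1+\delta$ w.h.p. Indeed, in (ii) it is always at most $\{1+\epsilon/(1-r)\}^{J}\le e^{\delta/2}$. In (i) its logarithm is $O(\epsilon\ell\sqrt B+B\epsilon^2)=o(1)$ w.h.p.\ in either state. Therefore
\begin{equation}\label{eq:LR}
 \Pp_1(\cD)\le(1+\delta)\Pp_0(\cD)+\ngl.
\end{equation}
Finally, let $U=m-T_1\ge0$ be the number of forgone contacts to channel~1.

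\begin{lemma}\label{lem:probe}
We have $0\le1-z_0=O(\beta\gamma)$. Every regular policy with $\max_i\E_iZ\le1+o(\beta\gamma)$ satisfies
\begin{gather*}
 \max_i\Pp_i(\cD)\le(1+6\delta)\gamma,\qquad \E_0U\le3n\beta\gamma,\\
 \E_1[1-Z;\cD]\ge(1-o(1))\gamma,\qquad \E_1[Z;\cD]\le7\delta\gamma.
\end{gather*}
Moreover, there is $\lambda\in[\beta/2,2\beta]$ such that every response policy satisfies
\begin{equation}\label{eq:dual}
 \E_0(Z-1)+\lambda\E_1(Z-1)\ge0.
\end{equation}
\end{lemma}
\begin{proof}
In state~0 a regular policy has $T_3\le1$, $T_2=J+QU-T_3$ and $N=m-U+S(T_2)$. Also $\cD=\{U+T_3>0\}$. Wald's identity gives $\E_0(N^*-N)=\E_0(U/2+rT_3)$, and $|N^*-N|\le(Q+1)U+T_3$. By convexity, $Z(N)\ge Z(N^*)+|Z'(N^*)|(N^*-N)$. Hence
\begin{equation}\label{eq:cost}
 \E_0Z-z_0\ge\frac{1-o(1)}n\E_0(U/2+rT_3)-\ngl\ge(1-o(1))\beta\,\Pp_0(\cD)-\ngl.
\end{equation}
Since the game has value one, $z_0\le1+\ngl$.

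Next use the immediate probe with probability $(1+2\delta)\gamma$ and the baseline otherwise. By \eqref{eq:z} this mixture has $\E_1Z\le z_0$, and it has $\E_0Z\le z_0+(1+3\delta)\beta\gamma$. So $1-z_0\le(1+3\delta)\beta\gamma$, and $z_1-1=(1+o(1))\gamma$.

For a policy as in the statement, \eqref{eq:cost} now gives $\Pp_0(\cD)\le(1+4\delta)\gamma$ and the bound on $\E_0U$. Then \eqref{eq:LR} bounds $\Pp_1(\cD)$. Further,
\[
 \E_1[Z(N^*)-Z;\cD]=z_1-\E_1Z\ge(1-o(1))\gamma.
\]
Since $Z(N^*)=1+o(1)$ w.h.p., this gives the third bound. Subtracting it from the bound on $\Pp_1(\cD)$ gives the fourth.

The third bound and \eqref{eq:LR} show that an optimal policy has $\Pp_0(\cD)\ge(1-o(1))\gamma/(1+\delta)$. By \eqref{eq:cost}, $1-z_0\ge(1-2\delta)\beta\gamma>0$. A saddle prior charges state~0, because the immediate probe has $\E_1Z<1$. Its weights are thus proportional to some $(1,\lambda)$, which gives \eqref{eq:dual}. Inserting the baseline into \eqref{eq:dual} gives $\lambda\ge\beta/2$. Inserting the immediate probe gives $\lambda\le2\beta$.
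\end{proof}

\subsection{A lower bound for every response rule}
\begin{proposition}\label{prop:resp}
For every $K\ge4$, one can choose $\delta$ and then $Q$ so that, for large $B$,
\[
 V_R/L\ge1+\frac{K^2\beta\gamma}{20a}.
\]
\end{proposition}
\begin{proof}
Let $\Lambda$ be the law of $\theta$ when $p\sim\Beta(a/2,a/2)$. Under $\Lambda$, the variable $\sqrt a\,\theta$ is asymptotically standard normal and has fourth moment at most $3$. Define a probability density with respect to $\Lambda$ by
\[
 f(\theta)=\frac12+\frac{(\sqrt a|\theta|-K)_+}{2\int(\sqrt a|t|-K)_+\,\Lambda(dt)}.
\]
It is $C_K\sqrt a$-Lipschitz. The number $\kappa=\{(a+1)\int\theta^2f\,d\Lambda-1\}/a$ satisfies $K^2/2-1\le a\kappa\le C_K$.

Given $k$ outcomes $X$, the posterior mean under $\Lambda$ is $\theta^\circ=\sum_{i\le k}X_i/(k+a)$, and the posterior variance is at most $1/(k+a)$. Direct calculation gives
\[
 \cR(\theta^\circ)=Z+\frac{(a+1)\theta^2-1}{a}(Z^2-Z).
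\]
Take weights $w_0,w_1\ge0$, not both zero, and put $F=w_0+w_1f\ge(w_0+w_1)/2$. Replacing $\theta^\circ$ by any other estimate lowers $\E_\Lambda[F(\theta)(\theta^\circ-\theta)^2\mid X]$ by at most $\operatorname{Cov}_\Lambda(\theta,F\mid X)^2/\E_\Lambda[F\mid X]$. By the Lipschitz bound, the covariance is at most $C_Kw_1\sqrt a/(k+a)$ in absolute value. So every estimator based on $k$ outcomes satisfies
\begin{equation}\label{eq:tilt}
 \int\cR\,F\,d\Lambda\ge w_0Z+w_1\{Z+\kappa(Z^2-Z)\}-\frac{C_K}{a}\frac{w_1^2}{w_0+w_1}Z^2.
\end{equation}

Consider a regular response rule with maximal scaled risk $1+\omega$. We may assume $\omega\le K^2\beta\gamma/a$. Averaging over $\Lambda$ gives $\E_iZ\le1+\omega$, so Lemma~\ref{lem:probe} applies. Put $\lambda'=\lambda/(1+\kappa)$. Given the seed, apply \eqref{eq:tilt} to each terminal response history. Let $w_0$ be its probability in state~0, and $w_1$ be $\lambda'$ times its probability in state~1. Sum over histories and integrate over the seed.

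The left sides total at most $(1+\lambda')(1+\omega)$. On the right, use
\[
 Z+\kappa(Z^2-Z)=1+(1+\kappa)(Z-1)+\kappa(Z-1)^2
\]
and \eqref{eq:dual}. The ratio $w_1/(w_0+w_1)$ is at most one on $\cD$. Off $\cD$ it is at most $2\lambda'$, apart from a set of negligible $\Pp_1$-probability. Since $Z\le3$ w.h.p., we obtain
\[
 (1+\lambda')\omega\ge\lambda'\kappa\,\E_1(Z-1)^2-\frac{C_K\lambda'}{a}\bigl(\E_1[Z;\cD]+\lambda'\bigr).
\]
Lemma~\ref{lem:probe} gives $\E_1(Z-1)^2\ge\E_1[1-2Z;\cD]\ge\gamma/2$, and therefore
\[
 (1+\lambda')\omega\ge\frac{\lambda'\gamma}{a}\Bigl\{\frac{K^2}4-\frac12-C_K\Bigl(\delta+\frac\beta\gamma\Bigr)\Bigr\}.
\]
By \eqref{eq:scales}, we can choose $\delta$ and then $Q$ to make $C_K(\delta+\beta/\gamma)\le1/2$. Since $\lambda'/(1+\lambda')\ge\beta/3$ and $K\ge4$, the assertion follows.
\end{proof}

\subsection{A better rule that uses outcomes}
\begin{proposition}\label{prop:full}
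There is an absolute constant $C_*$ such that, for all $\delta,Q$ as above and all large $B$,
\[
 V_F/L\le1+C_*\beta\gamma/a.
\]
\end{proposition}
\begin{proof}
Put $t(\theta)=\theta^2+1/a$. We mix two policies, each followed by the linear estimator $\tilde\theta_N$.

The first is a regular optimal policy $\pi$ for the counting game. In state~0,
\[
 \E_0(Z(N^*)-1)^4=O(J^2/n^4)+O((1-z_0)^4)=o(\beta\gamma).
\]
In that state also $N=n-U/2+O(\ell\sqrt B)$ w.h.p., with $U\le n$. Hence $Z\ge1/2$ w.h.p., and Lemma~\ref{lem:probe} gives
\[
 \E_0[(Z-1)^4;\cD]\le C\,\E_0U/n+O(\gamma\ell^4B^{-2})\le C\beta\gamma.
\]
In state~1, w.h.p.\ $Z\le3$ on $\cD$ and $Z=1+O(\ell B^{-1/2})$ off $\cD$. So $\E_1(Z-1)^4$ and $\E_1(1-2Z)_+$ are at most $C\gamma$. Lemma~\ref{lem:linear} now bounds the scaled risks in the two states by
\begin{equation}\label{eq:pirisk}
 \cR_0^\pi\le1+C_0\beta\gamma/a,\qquad \cR_1^\pi\le1+C_0\gamma\,t(\theta),
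\end{equation}
with $C_0$ absolute. For the baseline the same lemma gives $\cR_0\le1+o(\beta\gamma/a)$ and $\cR_1\le1+3\gamma$.

The second policy, $\pi'$, uses outcomes. Let $k=\lceil a\rceil$ and start the baseline. W.h.p.\ the $k$th response arrives before $B^{3/4}$ has been spent. If it does, probe at that moment with probability $\psi=\bar X_k^2$. After a successful probe, spend the rest on channel~3. After a failed one, finish the baseline without its last contact. With no probe, finish the baseline. Note that $t(\theta)/2\le\E\psi\le t(\theta)$.

Condition on all response indicators, on $X_1,\ldots,X_k$ and on the decision to probe. The final count $j$ is then fixed, and later outcomes are still independent with mean $\theta$. Put $\Xi=\sum_{i\le k}(X_i-\theta)$, which is $o(a)$ w.h.p., and $y(j)=(a+1-u(j))/j$. For $j\ge k$ the conditional scaled risk is
\begin{equation}\label{eq:cond}
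 R(j)=y(j)^2(j-k)(1-\theta^2)+\{y(j)\Xi-u(j)\theta\}^2.
\end{equation}
The same formula holds for the baseline. For real $j=(1+o(1))n$ we have $u\sim1$, $u'\sim-1/n$, $y\sim1/a$ and $y'\sim-1/(an)$. Consequently
\[
 R(j)=1+o(1),\qquad R'(j)=-\frac{1+\theta^2+o(1)}n.
\]
For $j=(1-o(1))B$ we have $u=0$ and $R(j)\le\mu+o(1)$.

In state~0 a probe lowers the count by the $J$th indicator of channel~2, which has mean $r$ and is independent of $\psi$. It therefore adds at most $3\beta\E\psi+\ngl$ to the baseline risk. In state~1 a probe raises the count to $(1-o(1))B$, and so lowers the baseline risk by at least $\E\psi/2-\ngl$. Since $\gamma=o(1/a)$,
\begin{equation}\label{eq:fbrisk}
 \cR_0^{\pi'}\le1+4\beta\,t(\theta),\qquad \cR_1^{\pi'}\le1-t(\theta)/5.
\end{equation}

Use $\pi'$ with probability $5C_0\gamma$ and $\pi$ otherwise, and put $\zeta=21C_0\beta\gamma/a$. By \eqref{eq:pirisk} and \eqref{eq:fbrisk}, the mixture has
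\[
 \cR_0\le1+\zeta+\zeta a\theta^2,\qquad \cR_1\le1.
\]
To remove the term in $\theta^2$, multiply the estimate by $1+\zeta$ whenever $\pi$ was selected. Under $\pi$ the bias of $\tilde\theta_N$ is $-(1+o(1))\theta/(a+1)$ in both states. The multiplication changes $\cR_i^\pi$ by
\[
 2\zeta\cR_i^\pi-(2+o(1))\zeta a\theta^2+\zeta^2(a+1)^2\E_i\tilde\theta_N^2.
\]
Since $\zeta a^2=o(1)$, each risk of the mixture changes by at most $3\zeta-\zeta a\theta^2$. Both are now at most $1+4\zeta$, so $C_*=84C_0$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $K\ge4$ with $K^2/20\ge C_*+1$. Propositions~\ref{prop:resp} and~\ref{prop:full} give $V_R-V_F\ge L\beta\gamma/a$. This has order $B^{-3}\ell^{-2}$ in (i) and order $B^{-7/2}$ in (ii).

For (iii), take integers $B_{i+1}\ge B_i^4$ with $B_1$ large. Put $\epsilon_i=B_i^{-1/2}\log^{-2}B_i$ and
\[
 \Gamma=\{(r,0)\}\cup\{(r-\epsilon_i,1):i\ge1\}.
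\]
Fix $B=B_i$ with $i$ large, and keep the notation of experiment (i) at this budget. Enlarging the nuisance set cannot lower $V_R$. It remains to extend the bound of Proposition~\ref{prop:full} to every state $(r-\epsilon',1)$ of $\Gamma$. Modify the rule so that it moves permanently to channel~3 if, after $j$ contacts to channel~2, it sees $S(j)<rj-\ell\sqrt B$. In state~0, and whenever $\epsilon'\le\epsilon_i$, this happens with negligible probability.

Suppose $\epsilon'>\epsilon_i$. Then $\epsilon'\ge B^{-1/4}$, so w.h.p.\ the rule reaches channel~3 within $O(\ell B^{3/4})$ contacts and $N=(1-o(1))B$. By \eqref{eq:cond} the scaled risk is at most $\mu+o(1)<1$.

Suppose $\epsilon'<\epsilon_i$, and write $\E',\Pp'$ for this state. Then $\epsilon'=o(\epsilon_i)$, so $\E'Z(N^*)=1+o(\gamma)$. The likelihood ratio between this state and state~1 is $1+o(1)$ w.h.p.\ under both. For the policy $\pi$, Lemma~\ref{lem:probe} therefore gives $\Pp'(\cD)\le2\gamma$ and $\E'[Z(N^*)-Z;\cD]\ge(1-o(1))\gamma$. Hence $\E'Z\le1$. These bounds on $\E'Z$, $\E'Z(N^*)$ and $\Pp'(\cD)$ are all that the proof of Proposition~\ref{prop:full} took from the counting game in state~1, so that proof covers this state too.
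\end{proof}

\section{Discussion}\label{sec:discussion}
The exact identity $V_F=V_R$ cannot be extended from one orbit to two, even with equal costs. What holds for every nuisance set is that a game about the number of responses determines both minimax risks to a relative accuracy of $B^{-2+o(1)}$. For finite sets the accuracy is $B^{-5/2+o(1)}$. The two rates reflect how large a shortfall of responses can go unnoticed: about $\sqrt B$ when states may be arbitrarily close, and at most a power of $\log B$ when they are separated.

Our results concern large budgets. They do not replace the identity of \citet{tao2026}, which holds at every budget under symmetry, and they do not classify the experiments with equality at a given small budget. The upper and lower bounds agree in their powers of $B$ but not in their logarithmic factors, and we have not optimized the constants. Informative nonresponse and channel-specific means are outside the model. In those settings outcomes bear directly on the choice of channel, and our bounds say nothing about their value.

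\end{document}
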